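# THE LIST SPECTRUM OF RELATED TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What can a list learner gain from knowing that its tasks are related? For a Cartesian product of classes, Dewasurendra showed that the least learnable list size $K$ is the product of its values on the factors. We replace the product by an arbitrary subclass $\mathcal G$, so that the $r$ targets may constrain one another in any way.

We determine $K(\mathcal G)$ exactly and prove that Cartesian lists still attain it, provided their side lengths may depend on the data. For binary tasks, $K(\mathcal G)=2^\rho$ for an integer $\rho$, and a learner can name and learn all but $\rho$ of the tasks. One can have $\rho=1$ when every task has infinite VC dimension.

These results follow from a characterization of the whole vector of per-task errors. Call $(d_1,\ldots,d_r)$ a shattered profile if $d_j$ points from each task $j$ can be shattered at once. From $n$ examples per task, a learner can output predictors and a shattered profile such that, with high probability,

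$$\operatorname{err}_j=O\left(\frac{d_j+\log(2r)\log(2n)}{n}\right)\quad\text{for every }j.$$

Conversely, every shattered profile forces errors of order $\min\{1,d_j/n\}$ in all tasks simultaneously, up to an additive logarithmic term. The theorem extends to lists and allows infinitely many labels. Its proof selects a profile by maximizing a penalized Hilbert function, then converts the resulting rank bounds into learners.

## 1 INTRODUCTION

Hanneke et al. (2024) asked how the least learnable list size behaves when classification tasks are combined. Dewasurendra (2026) answered this for Cartesian products by proving $K(\bigotimes_j\mathcal H_j)=\prod_jK(\mathcal H_j)$ and computing the limiting risk at every list size. In a product, the targets are chosen freely, so data from one task says nothing about another.

Multitask learning concerns the opposite situation. The target tuple belongs to a known subclass $\mathcal G\subseteq\bigotimes_j\mathcal H_j$, which can be far easier than the product. Section 6 gives $r$ binary tasks with $K(\mathcal G)=2$ whose smallest enclosing product has list number $2^r$. We ask what form such savings can take. Could two related binary tasks require exactly three of the four label pairs? Could a learner narrow down the tuple substantially without learning any one task?

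Both answers are negative. The optimal list size is always attained by a Cartesian product of single-task lists, although the data may be needed to decide which tasks get the short lists. In the binary case, every factor of two saved corresponds to one task that is learned outright.

We deduce this from a finite-sample theorem about all $r$ errors. Up to constants and an additive logarithmic term, the error vectors that an adversary can force are exactly the shattered profiles divided by $n$. This gives the minimax rate for the best task, the median task, and any other increasing function of the errors.

Existing bounds control one prescribed task (Pabbaraju, 2026) or the average over tasks (Baxter, 2000; Aliakbarpour et al., 2024). Neither gives vanishing error in the example of Section 6. Weighted averages do not help, because they see only the convex hull of the shattered profiles. If either of two tasks can be hard but both cannot, that hull still contains profiles in which both are hard.

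Our proof assigns one shattered profile to each labeling of the sample. Once the labels of the other tasks are fixed, the labelings with a small $j$-th entry form a set of low algebraic complexity. We then show that task $j$ can be learned on the event that its labels fall in such a set, even when this event is rare.

**Contributions.**

1. We characterize the achievable vectors of per-task errors for every family of related tasks, up to an additive logarithmic term and factors depending only on the list sizes.
2. We compute the list number of every subclass of a product and show that Cartesian lists attain it.
3. We prove that related binary tasks have a power of two as their list number, and we nearly determine the sample cost of learning all but a given number of them.
4. We show that these results do not reduce to model selection among countably many subfamilies, and that a logarithmic dependence on $r$ is necessary.

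## 2 Setting

All domains $\mathcal X_j$ and label spaces $\mathcal Y_j$ are nonempty and countable. A *task family* is a nonempty set $\mathcal G$ of tuples $h=(h_1,\ldots,h_r)$ with $h_j:\mathcal X_j\to\mathcal Y_j$. We also view it as the class of maps

$$(x_1,\ldots,x_r)\mapsto(h_1(x_1),\ldots,h_r(x_r)).$$

An $L$-list predictor returns at most $L$ labels at each input. Let $\mathfrak R_L(n;\mathcal G)$ be the minimax expected realizable error of randomized $L$-list learners trained on $n$ labeled tuples, with an arbitrary joint input distribution. The list number $K(\mathcal G)$ is the least $L$ with $\mathfrak R_L(n;\mathcal G)\to0$, or infinity if there is none.

Our finite-sample bounds use separate samples. An *instance* consists of a target $h\in\mathcal G$ and marginals $D_1,\ldots,D_r$. The learner receives $n$ examples from each task, all independent, and

$$\operatorname{err}_j(f_j)=\mathbb P_{x\sim D_j}\{h_j(x)\notin f_j(x)\}.$$

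This is the same as receiving $n$ tuples from a product marginal. Under any joint marginal it can be simulated with $rn$ tuples, by reading each task from its own group of $n$.

A *Cartesian learner* outputs positive integers $k_j$ and $k_j$-list predictors $f_j$. It predicts $f_1(x_1)\times\cdots\times f_r(x_r)$, and its *volume* is $\prod_jk_j$. The sizes may depend on the sample but not on the test point.

In a finite set $F$ of vectors, the *line* through $v$ in direction $i$ consists of the members of $F$ that agree with $v$ outside coordinate $i$. We say that $\mathcal G$ *shatters the profile $d=(d_j)$ at width $k=(k_j)$* if there are one *anchor* point and $d_j$ further points in each $\mathcal X_j$, and a finite nonempty subfamily of $\mathcal G$, such that:

- all members of the subfamily agree on every anchor;
- in its trace on the $\sum_jd_j$ further points, every line in a direction of task $j$ has at least $k_j$ elements.

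For binary labels and width two, the trace is a full Boolean cube. Anchors exclude obstructions that disappear after a single example from another task.

Fixing some coordinates of the trace preserves the lines in the remaining directions. Shattering is therefore preserved when $d$ or $k$ decreases. If $k_j=1$, then $d_j$ is irrelevant, since the points may repeat the anchor. If $k_j\ge2$, the points of task $j$ are distinct and differ from its anchor.

Let $V(\mathcal G)$ be the set of widths at which every profile is shattered, and define

$$\Delta_L(\mathcal G)=\sup\Big\{t\ge0:\ (t,\ldots,t)\text{ is shattered at some width }k\text{ with }\prod_jk_j>L\Big\}.$$

Throughout, $n\ge1$, $0<\delta<1$, the letter $C$ denotes universal constants, and

$$\Lambda_r=\ln(2r)\ln(2n)+\ln(1/\delta).$$

## 3 Cartesian Lists and Error Profiles

**Theorem 1 (Cartesian lists and exact spectrum).** *For every task family,*

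$$K(\mathcal G)=M,\qquad\text{where}\quad M=\sup_{k\in V(\mathcal G)}\prod_{j=1}^rk_j. \tag{1}$$

*Suppose $M<\infty$. Then a Cartesian learner of volume at most $M$ has vanishing worst-case risk, and $\mathfrak R_L(n;\mathcal G)\to(1-L/M)_+$ for every $L\ge1$.*

*For $L\ge M$, the number $\Delta=\Delta_L(\mathcal G)$ is finite. Put $q=\min\{L,\max_j|\mathcal Y_j|\}$. With $n$ examples per task, some Cartesian learner of volume at most $L$ satisfies*

$$\max_j\operatorname{err}_j(f_j)\le Cq^2\,\frac{\Delta+\Lambda_{rq}}{n} \tag{2}$$

*with probability at least $1-\delta$ on every instance. Every Cartesian learner of volume at most $L$ has an instance on which, with probability at least $1-\delta$,*

$$\max_j\operatorname{err}_j(f_j)\ge\frac{\min\{\Delta,n\}}{32qn}-\frac{\ln(2r/\delta)}{n}. \tag{3}$$

For a full product, $V(\bigotimes_j\mathcal H_j)=\prod_jV(\mathcal H_j)$, so (1) recovers multiplicativity. The linear shape of the limit also follows from the one-factor case of Dewasurendra (2026). The new assertions are the value of the threshold, the Cartesian form of an optimal learner, and the rates.

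**Corollary 2 (Binary tasks).** *If all tasks are binary, then $K(\mathcal G)=2^\rho$, where $\rho$ is the largest number of tasks that can be shattered jointly on arbitrarily many points each.*

*More generally, suppose that no $p+1$ tasks are shattered jointly on $t+1$ points each. Then a learner can name at least $r-p$ tasks and, with probability at least $1-\delta$, learn all of them to error at most $C(t+\Lambda_r)/n$.*

Both statements rest on the following theorem.

**Theorem 3 (Error profiles).** *Fix a task family and list sizes $\ell_1,\ldots,\ell_r\ge1$. Let $\mathcal S$ be the set of profiles in $\{0,\ldots,n\}^r$ shattered at width $(\ell_1+1,\ldots,\ell_r+1)$. Consider learners that receive $n$ examples per task and output $\ell_j$-list predictors $f_j$.*

*(a) Some learner also outputs a profile $d\in\mathcal S$ and guarantees, on every instance and with probability at least $1-\delta$,*

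$$\operatorname{err}_j(f_j)\le C\ell_j\,\frac{d_j+\Lambda_r}{n}\quad\text{for all }j. \tag{4}$$

*(b) For every $d\in\mathcal S$ and every learner, there is an instance on which, with probability at least $1-\delta$,*

$$\operatorname{err}_j(f_j)\ge\frac{d_j}{32\ell_jn}-\frac{\ln(2r/\delta)}{n}\quad\text{for all }j. \tag{5}$$

No dimension is assumed finite, and the constants do not depend on the number of labels. The output profile tells the learner which of its predictors are accurate.

For example, take all $\ell_j=1$, let $\delta<1/2$, and let $\Psi$ be any coordinatewise nondecreasing function. The best guarantee on $\Psi(\operatorname{err}_1,\ldots,\operatorname{err}_r)$ at confidence $1-\delta$ lies between

$$\max_{d\in\mathcal S}\Psi\left(\frac{(d/32-\ln(2r/\delta))_+}{n}\right)\quad\text{and}\quad\max_{d\in\mathcal S}\Psi\left(\frac{C(d+\Lambda_r)}{n}\right),$$

with operations applied coordinatewise.

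## 4 Proof of the profile theorem

Section 4.1 assigns a shattered profile to every labeling, so that the resulting fibers satisfy a rank condition that we call thinness. Section 4.2 shows that a thin set occupies an exponentially small part of any set with many long lines. Section 4.3 turns this into a learner for one task. Sections 4.4 and 4.5 prove the two halves of Theorem 3.

### 4.1 Thin fibers from a Hilbert function

Identify the labels of each task with distinct real numbers. Let $F\subseteq\prod_j\mathcal Y_j^n$ be finite and nonempty, with coordinate blocks $N_1,\ldots,N_r$. For $i\in N_j$, a line in direction $i$ is *long* if it has more than $\ell_j$ elements. The variable $y_i$ is *heavy* in a monomial if its exponent is at least $\ell_j$.

A coordinate set $I$ is *full* if the projection $F|_I$ has a nonempty subset all of whose lines are long. The empty set is full, and subsets of full sets are full. The profile of $I$ is $(|I\cap N_j|)_j$.

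We need the spanning lemma of Hanneke et al. (2026) in a form that records the heavy variables. The proof is theirs.

**Lemma 4 (Spanning).** *Every function on $F|_I$ is a linear combination of monomials in the variables of $I$ whose sets of heavy variables are full.*

*Proof.* Induct on $|I|$. If $I$ is full, use polynomial interpolation. Otherwise, enumerate $F|_I$ as $v_1,v_2,\ldots$ so that each $v_c$ lies on a line of $\{v_c,v_{c+1},\ldots\}$ that is not long. Let $i\in N_j$ be its direction.

Take a polynomial in $y_i$ of degree less than $\ell_j$ that is one at $v_c$ and zero on the rest of this line. Multiply it by the indicator of agreeing with $v_c$ on $I\setminus\{i\}$. By induction, the product has the required form. It is one at $v_c$ and zero at all later points, so these products form a basis. □

Apply the lemma to the heavy part of a monomial. It follows that, on $F$, a monomial with heavy set $I$ is a combination of monomials whose heavy sets are full subsets of $I$.

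Let $P_{j,t}$ be the span of the monomials in block $j$ with at most $t$ heavy variables. For finite $A\subseteq\mathcal Y_j^n$, put $\operatorname{rk}_t(A)=\dim(P_{j,t}|_A)$. This is the rank of the evaluation functionals at the points of $A$. Call $A$ *$(s,t)$-thin* if

$$|B|\le s\operatorname{rk}_t(B)\quad\text{for every }B\subseteq A.$$

The Rado–Horn theorem states that a finite family of vectors can be partitioned into $s$ linearly independent subfamilies if and only if every subfamily has size at most $s$ times its rank (Horn, 1955; Rado, 1962).

**Lemma 5 (Thin fibers).** *Let $s=(2r)^{\lceil\log_2n\rceil+2}$. One can assign to each $v\in F$ the profile $d(v)$ of a full set so that, for every task $j$, integer $u\ge0$, and labeling $z$ of the other blocks, the set*

$$\{y\in\mathcal Y_j^n:\ (y,z)\in F,\ d_j(y,z)=u\} \tag{6}$$

*is $(s,2u)$-thin.*

*Proof.* Put $b=\lceil\log_2n\rceil+1$. Use the levels $\tau_0=0$ and $\tau_c=2^{c-1}$ for $1\le c\le b$, so that $\tau_b\ge n$. For $a\in\{0,\ldots,b\}^r$, let $W(a)$ be the span of the monomials with at most $\tau_{a_j}$ heavy variables in each block $j$. For $E\subseteq F$, define the Hilbert function $\Phi_E(a)=\dim(W(a)|_E)$. Choose $a$ to maximize

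$$\frac{\Phi_F(a)}{(2r)^{a_1+\cdots+a_r}}, \tag{7}$$

and write $t_j=\tau_{a_j}$. Note that $\Phi_F(a)\ge1$.

*Lowering a level gives a full set.* By maximality, lowering one positive $a_j$ by one divides $\Phi_F$ by at least $2r$. On $F$, the lowered spaces therefore span at most half the dimension of $W(a)$. By Lemma 4, $W(a)|_F$ is spanned by the monomials of $W(a)$ with full heavy sets. One of these lies in none of the lowered spaces. Let $d$ be the profile of its heavy set. Then $d_j\le t_j$, and $d_j>\tau_{a_j-1}$ whenever $a_j>0$. Thus $t_j$ is the least level that is at least $d_j$, and $t_j\le2d_j$.

*Raising a level gives a removable point.* Let $a^j$ be $a$ with its $j$-th entry raised to $b$. Maximality gives $\Phi_F(a^j)\le(2r)^b\Phi_F(a)$. Call $A\subseteq\mathcal Y_j^n$ *critical* if it is a minimal finite set with $|A|>s\operatorname{rk}_{t_j}(A)$. Let $F_j$ be the union of all sets $A\times\{z\}\subseteq F$ with $A$ critical. We claim that

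$$\Phi_{F_j}(a^j)\ge s\,\Phi_{F_j}(a). \tag{8}$$

Deleting one point from a critical set $A$ leaves an $(s,t_j)$-thin set with at least $s\operatorname{rk}_{t_j}(A)$ points. By the Rado–Horn theorem, it splits into $s$ independent sets. By counting, each of these is a basis for the evaluation functionals of $A$. If $g_1,\ldots,g_s$ are their indicators, then the map

$$(p_1,\ldots,p_s)\mapsto\sum_cg_cp_c,\qquad(P_{j,t_j}|_A)^s\to\mathbb R^A,$$

is injective. Injectivity is witnessed by a nonzero minor, which is a polynomial in the values of the $g_c$. Only finitely many critical sets occur in $F_j$. Hence a generic choice of functions $g_1,\ldots,g_s$ on $F|_{N_j}$ makes the map injective for all of them at once.

Each member of $W(a)$ restricts on $A\times\{z\}$ to a member of $P_{j,t_j}|_A$. The same formula therefore defines an injective map on $(W(a)|_{F_j})^s$. Its image lies in $W(a^j)|_{F_j}$, because $W(a^j)$ places no restriction on block $j$. This proves (8).

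If the sets $F_j$ covered $F$, we would have

$$\Phi_F(a)\le\sum_j\Phi_{F_j}(a)\le\frac1s\sum_j\Phi_F(a^j)\le\frac{r(2r)^b}{s}\Phi_F(a)=\frac12\Phi_F(a).$$

So some $v\in F$ belongs to no $F_j$.

*Peeling.* Set $d(v)=d$, delete $v$, and repeat the whole construction on what remains. A set that is full for the remainder is full for the original $F$.

All points of (6) were deleted with the same value $t$ of $t_j$, namely the least level that is at least $u$. If (6) were not $(s,t)$-thin, it would contain a critical set $A$ for this level. The first deleted point of $A\times\{z\}$ would then have belonged to $F_j$ when it was deleted, a contradiction. Since $t\le2u$, the set (6) is $(s,2u)$-thin. □

### 4.2 An exponential avoidance inequality

Small leave-one-out error on a subset of the labelings does not imply learnability. The even-weight half of the Boolean cube has leave-one-out error zero, yet pure noise falls in it with probability $1/2$. Thinness rules out this behavior.

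In this subsection and the next, fix one task with list size $\ell$. Call a finite nonempty set *$\kappa$-dense* if each of its points lies on at least $\kappa$ of its long lines.

**Lemma 6 (Avoidance).** *Let $n\le m\le2n$, and let $Q\subseteq\mathcal Y^m$ be $\kappa$-dense. For every injection $\pi:[n]\to[m]$, let $T_\pi\subseteq\mathcal Y^n$ be $(s,t)$-thin. If $v\in Q$ and $\pi$ are uniform and independent, then*

$$\mathbb P\{v\circ\pi\in T_\pi\}\le s\,2^te^{-\kappa/(8\ell)}.$$

*Proof.* Let $\Gamma(v)$ be the set of long directions at $v$, and put $\theta=\ell/(\ell+1)$. For $I\subseteq[m]$, let $U_I$ be the span of the monomials with no heavy variable in $I$. We first show that

$$\dim(U_I|_Q)\le\sum_{v\in Q}\theta^{|I\cap\Gamma(v)|}. \tag{9}$$

For each $i\in I$, independently order the labels occurring at coordinate $i$ uniformly at random. Call $v$ *exposed* if, for every $i\in I$, it is among the first $\ell$ points of its line in direction $i$. This has probability at most $\theta^{|I\cap\Gamma(v)|}$.

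A function in $U_I$ that vanishes at all exposed points vanishes on $Q$. Otherwise, take a point of its support that is minimal in the coordinatewise order on $I$. It is not exposed, so it has $\ell$ predecessors on a line in some direction of $I$. The function vanishes at these predecessors and has degree less than $\ell$ on the line, a contradiction. The dimension is thus at most the number of exposed points. Taking expectations proves (9).

Now fix $\pi$, with image $J$, and let $B=\{v\in Q:v\circ\pi\in T_\pi\}$. Let $U$ be the span of the monomials with at most $t$ heavy variables in $J$. Split $B$ according to the coordinates outside $J$. Since $U$ is unrestricted in those coordinates, $U|_B$ is the direct sum of its restrictions to the parts. Each part embeds in $T_\pi$, so thinness gives

$$|B|\le s\dim(U|_B)\le s\dim(U|_Q).$$

Choose a basis of $U|_Q$ from its defining monomials, and let $I$ be a uniformly random subset of $J$. Each basis monomial belongs to $U_I$ with probability at least $2^{-t}$. By (9),

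$$|B|\le s2^t\,\mathbb E_I\dim(U_I|_Q)\le s2^t\sum_{v\in Q}\left(1-\frac1{2(\ell+1)}\right)^{|J\cap\Gamma(v)|}.$$

Finally, average over $\pi$. The expectation of a convex function of a sum sampled without replacement is at most its value with replacement (Hoeffding, 1963, Theorem 4). Each summand therefore has expectation at most

$$\left(1-\frac{\kappa}{2(\ell+1)m}\right)^n\le e^{-\kappa/(8\ell)}.\qquad\square$$

### 4.3 Learning on a thin event

**Lemma 7 (Transfer).** *Fix a finitely supported prior on pairs $(D,h)$, a number $0<\beta<1$, and an $(s,t)$-thin set $T(x)\subseteq\mathcal Y^n$ for every $x\in\mathcal X^n$. There is an $\ell$-list learner using $3n$ examples $(x_i,y_i)$ whose output $f$ satisfies*

$$\mathbb P\left\{y_{1:n}\in T(x_{1:n})\ \text{ and }\ \operatorname{err}(f)>\frac{44\ell\ln(s2^t/\beta)}{n}\right\}\le5n\beta.$$

*The probability includes the draw from the prior.*

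*Proof.* Put $\kappa=8\ell\ln(s2^t/\beta)$.

*Removing the dense part of the posterior.* Fix $n<m\le2n$. Sort the first $m$ examples by a fixed ordering of $\mathcal X$, breaking ties at random, and call the result $(\bar x,\bar y)$. Given $(\bar x,\bar y)$, the positions of the first $n$ examples form a uniform injection $[n]\to[m]$.

Let $\mu$ be the conditional law of $\bar y$ given $\bar x$. It has finite support. While the support of the remaining measure contains a $\kappa$-dense set, subtract the largest possible multiple of the uniform measure on that set. Each step shrinks the support. We obtain

$$\mu=\nu+\sum_cw_c\operatorname{Unif}(Q_c),\qquad w_c>0,\quad\sum_cw_c\le1,$$

where each $Q_c$ is $\kappa$-dense and $E(\bar x)=\operatorname{supp}\nu$ has no $\kappa$-dense subset. Fix one such decomposition for each $\bar x$. Let $\mathcal A_m$ be the event $\bar y\in E(\bar x)$. Applying Lemma 6 to each $Q_c$ gives

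$$\mathbb P\{y_{1:n}\in T(x_{1:n})\text{ and }\mathcal A_m\text{ fails}\}\le\beta. \tag{10}$$

*Predicting in the remainder.* Order $E(\bar x)$ so that each point lies on fewer than $\kappa$ long lines of the set formed by itself and the later points. On every line of $E(\bar x)$, retain the last $\ell$ points, or all of them if there are fewer. Each point is then discarded in fewer than $\kappa$ directions.

Define $f_m$ from the first $m-1$ examples as follows. At an input already seen, return its label. At a new input, insert it into the sorted inputs to form $\bar x$. Return the retained labels on the line of $E(\bar x)$ that matches the known labels. Return the empty list if there is no such line or if $\bar x$ has probability zero. This rule is symmetric in its training examples. On $\mathcal A_m$, fewer than $\kappa$ of its $m$ leave-one-out predictions are wrong.

*Passing to population error.* We adapt the two martingales of Aden-Ali et al. (2023). Condition on $(D,h)$, put $\xi_m=\mathbf 1\{y_m\notin f_m(x_m)\}$, and let all sums range over $n<m\le2n$.

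Given the multiset of the first $m$ examples and the sequence of later examples, $\xi_m\mathbf 1_{\mathcal A_m}$ has expectation at most $\kappa/n$. The corresponding terms with larger indices are determined by this information. Hence

$$\mathbb E\,2^{\sum_m\xi_m\mathbf 1_{\mathcal A_m}}\le(1+\kappa/n)^n\le e^\kappa.$$

Given the first $m-1$ examples, $2^{-\xi_m}$ has expectation $1-\operatorname{err}(f_m)/2$. Hence

$$\mathbb E\left[e^{\sum_m\operatorname{err}(f_m)/2}\,2^{-\sum_m\xi_m}\right]\le1.$$

Apply Markov's inequality to both. Outside an event of probability at most $2\beta$, if every $\mathcal A_m$ holds, then

$$n\min_m\operatorname{err}(f_m)\le\sum_m\operatorname{err}(f_m)\le2\kappa+4\ln(1/\beta).$$

Let $Z_m$ count the errors of $f_m$ on the last $n$ examples, and output a predictor $f$ that minimizes this count. The same exponential moments give

$$Z_m\ln2\le n\operatorname{err}(f_m)+\ln(1/\beta),\qquad\frac n2\operatorname{err}(f_m)\le Z_m\ln2+\ln(1/\beta),$$

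each with failure probability at most $\beta$. Use the first inequality for the best predictor and the second for all $n$ predictors. Then

$$n\operatorname{err}(f)\le4\kappa+12\ln(1/\beta)\le44\ell\ln(s2^t/\beta).$$

Including (10) for every $m$, the failure probabilities sum to at most $(2n+3)\beta\le5n\beta$. □

### 4.4 Combining the tasks

*Proof of Theorem 3(a).* After changing $C$, it suffices to prove (4) with $3n+1$ examples per task. By the minimax argument in Appendix A, we may assume that the instance is drawn from a known finitely supported prior.

Use one example from each task as its anchor. Let $\mathcal G'$ consist of the targets in the support of the prior that match all $r$ anchor labels. Let $F$ be the trace of $\mathcal G'$ on the next $n$ inputs of every task. Fix an assignment from Lemma 5 for every possible $F$. The observed labeling $v$ belongs to $F$, and the learner outputs $d=d(v)$. This profile belongs to $\mathcal S$, because it comes from a full set and the members of $\mathcal G'$ agree on the anchors.

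Fix a task $j$ and $u\in\{0,\ldots,n\}$. Condition on all anchor examples and on the next $n$ examples of every other task. The pair $(D_j,h_j)$ has a finitely supported posterior. Given this pair, the $3n$ remaining examples of task $j$ are independent draws from it. Under this conditioning, the set (6) is a function of the first $n$ of their inputs, and it is $(s,2u)$-thin. Lemma 7, with $\beta=\delta/(10rn^2)$, supplies a predictor $f_{j,u}$.

Output $f_j=f_{j,d_j}$. The observed labels of task $j$ belong to (6) for $u=d_j$. A union bound over the $r(n+1)$ pairs $(j,u)$ shows that, with probability at least $1-\delta$,

$$\operatorname{err}_j(f_j)\le\frac{44\ell_j}{n}\left(2d_j\ln2+(\lceil\log_2n\rceil+2)\ln(2r)+\ln\frac{10rn^2}{\delta}\right)$$

for every $j$. This implies (4). □

### 4.5 Forcing a profile

*Proof of Theorem 3(b).* Take a trace that witnesses $d\in\mathcal S$. Choose one target for each of its vectors, and draw the target uniformly from these. Let $D_j$ put mass $1/(4n)$ on each of the $d_j$ shattered points and the rest on the anchor.

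The number of draws from task $j$ that miss the anchor is binomial with mean $d_j/4$. By a Chernoff bound, at least $d_j/2$ shattered points remain unseen, except with probability $e^{-d_j/12}$.

Condition on all samples and on the learner's randomness. Given all other coordinates of the trace, the label of an unseen point of task $j$ is uniform on at least $\ell_j+1$ values. The predictor misses it with conditional probability at least $1/(2\ell_j)$. When at least $d_j/2$ points are unseen, the number of misses therefore dominates a binomial variable with mean at least $d_j/(4\ell_j)$. It is at least $d_j/(8\ell_j)$, except with probability $e^{-d_j/(32\ell_j)}$. Altogether,

$$\mathbb P\left\{\operatorname{err}_j(f_j)<\frac{d_j}{32\ell_jn}\right\}\le2e^{-d_j/(32\ell_j)}.$$

Inequality (5) is automatic for task $j$ unless $d_j>32\ell_j\ln(2r/\delta)$. In that case the last probability is at most $\delta/r$. Take a union bound over the tasks, and fix a target that does at least as well as the prior average. □

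## 5 From error profiles to the list spectrum

Theorem 3 fixes the list sizes in advance. To let the learner choose them, we make one copy of each task for every candidate size.

*Proof of Theorem 1.* We first prove $K(\mathcal G)\ge M$. Let $k\in V(\mathcal G)$ have $\prod_jk_j>L$, and take a witness for the profile $(t,\ldots,t)$. Group its points into $t$ tuples, each containing one point from every task. Use the uniform marginal on these tuples and the uniform prior on the trace.

The test tuple is unseen with probability $(1-1/t)^n$. In that event, reveal the labels of all other tuples. The test label remains uniform on a subset of $\prod_j\mathcal Y_j$ whose lines in direction $j$ have at least $k_j$ elements. Such a set has at least $\prod_jk_j$ elements, as one sees by splitting on the last coordinate and inducting. Letting $t\to\infty$ gives

$$\mathfrak R_L(n;\mathcal G)\ge1-\frac{L}{\prod_jk_j}\quad\text{for every }n. \tag{11}$$

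Now let $M\le L<\infty$. Any width with product greater than $L$ can be lowered to one with the same property and all entries at most $L+1$. There are finitely many such widths, and none belongs to $V(\mathcal G)$. Hence $\Delta=\Delta_L(\mathcal G)$ is finite.

To prove (2), we may assume $n\ge q$. Form a family with $rq$ tasks $(j,\ell)$, for $1\le\ell\le q$. Task $(j,\ell)$ has target $h_j$, marginal $D_j$, list size $\ell$, and its own $\lfloor n/q\rfloor$ examples. Theorem 3(a) returns predictors $f_{j,\ell}$ and a shattered profile $(d_{j,\ell})$. Let $k_j$ be the least $\ell$ with $d_{j,\ell}\le\Delta$, or $q+1$ if there is none.

Whenever $k_j\ge2$, the copy $(j,k_j-1)$ contributes at least $\Delta+1$ points to the joint witness, at width $k_j$. Keep $\Delta+1$ of these points for each such $j$ and fix all other coordinates. This shows that $\mathcal G$ shatters $(\Delta+1,\ldots,\Delta+1)$ at width $k$. By the definition of $\Delta$, we have $\prod_jk_j\le L$. Also $k_j\le|\mathcal Y_j|$, so every $k_j\le q$. The predictors $f_{j,k_j}$ thus form a Cartesian learner of volume at most $L$, and (4) gives (2).

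For (3), we may assume $t=\min\{\Delta,n\}\ge1$. Choose a width $k$ with product greater than $L$ and entries at most $L+1$ at which $(t,\ldots,t)$ is shattered. Then $k_j-1\le q$. A Cartesian learner of volume at most $L$ must give some task a size smaller than $k_j$. Replace its predictors for all tasks without this property by empty lists. Apply Theorem 3(b), with $(\ell_j,d_j)=(k_j-1,t)$ when $k_j\ge2$ and $(\ell_j,d_j)=(1,0)$ otherwise. Since (5) holds for all tasks simultaneously, it holds for a task that received a smaller size. This proves (3).

Finally, under an arbitrary joint marginal, simulate separate samples and use (2) with $L=M$ and $\delta=1/n$. The Cartesian list errs with probability at most $\sum_j\operatorname{err}_j(f_j)$, so its expected risk tends to zero uniformly. This proves (1). For $L<M$, keep a random sublist of size $L$, as in Dewasurendra (2026), or the whole list if it is shorter. The limiting risk is at most $1-L/M$, which matches (11). □

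*Proof of Corollary 2.* For binary tasks, $V(\mathcal G)\subseteq\{1,2\}^r$, so (1) gives the first claim. For the second, apply Theorem 3(a) with all $\ell_j=1$. At most $p$ entries of the output profile exceed $t$. Name the remaining tasks. □

## 6 What relatedness changes

**The hard task need not be fixed.** Let a target be an infinite sequence $(A_0,A_1,\ldots)$ of finite subsets of $\mathbb N$. An input is a pair $(\sigma,i)$, where $\sigma$ is a finite sequence of such sets and $i\in\mathbb N$. Its label is one exactly when $\sigma$ is a prefix of the target and $i\in A_{|\sigma|}$. Task $j$ owns the inputs with $|\sigma|\equiv j\pmod r$.

Fixing a nonempty prefix and varying the next set shatters arbitrarily many points in any chosen task. Inputs whose sequences begin with a different set serve as anchors. Thus each task has infinite VC dimension, and the enclosing product has list number $2^r$.

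Inputs from different tasks have different depths, and a positive label at the deeper input determines the label at the shallower one. No two tasks are therefore shattered jointly. Corollary 2 gives $K(\mathcal G)=2$, with all but one task learned to error $O(\Lambda_r/n)$.

This family is not a countable union of subfamilies that each have a learnable task. Give the target sequences the product topology. By the Baire category theorem, some member of any countable cover is dense among the sequences extending some prefix. That member has infinite VC dimension in every task.

**Naming a task costs a logarithm.** The term $\Lambda_r$ in (4) cannot be replaced by $o(\log r)$, even for binary tasks and constant confidence. Appendix B gives a family for which every learner, on some instance, has error $\Omega((\log r)/n)$ on a task that it reports with $d_j=0$.

**Dependent inputs can cost a factor of $r$.** Suppose all $r$ tasks share one arbitrary binary target on $rt$ points. They cannot be shattered jointly on $t+1$ points each. With separate samples, some task can therefore be learned to error $O((t+\Lambda_r)/n)$. If all tasks receive the same uniform input, however, $rt/2$ tuples leave half the points unseen. Any named task then has expected error at least $1/4$. The factor $r$ in the simulation of separate samples is thus necessary in general for Cartesian learners.

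The power-of-two law also relies on allowing the tasks different inputs. If they must always share one input, every list number from $1$ to $2^r$ occurs. It suffices to take all functions from $\mathbb N$ into a chosen set of label tuples.

## 7 Related work and discussion

**List learning and products.** Pseudo-cubes were introduced by Daniely & Shalev-Shwartz (2014). They characterize multiclass learnability (Brukhim et al., 2022) and list learnability (Charikar & Pabbaraju, 2023). Using the spanning lemma of Hanneke et al. (2026), Pabbaraju (2026) obtained the optimal dependence on the list-DS dimension for one task. At $r=1$, our upper bound is weaker than his by a factor $\ell$ and an additive logarithm. The closest earlier statement to Theorem 1 is the product theorem of Dewasurendra (2026). Our proof of (11) uses the same unseen-coordinate experiment, while the upper bound requires a different argument because the factors may all be unlearnable.

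**Multitask learning.** Baxter (2000) bounds the average error over related tasks. For a shared representation, Aliakbarpour et al. (2024) characterize learning with small average error by the VC dimension of the combined class on the disjoint union of the domains. Apart from anchors, this dimension is the largest sum $\sum_jd_j$ of a shattered profile. Theorem 3 uses the entire set of profiles. Raman et al. (2023) relate learning a multioutput class to learning all of its coordinates.

Problems in which an algorithm chooses which instances to solve appear in communication complexity (Beimel et al., 2014) and query complexity (Beame et al., 2026). The colorful VC dimension of Keller & Smorodinsky (2026) is based on rainbow partitions and differs from the joint shattering used here.

**Techniques.** Lemma 4 is a variant of the spanning lemma cited above. For binary labels, the link between monomial bases and individual shattered sets appears in Anstee et al. (2002). Counting basis monomials that avoid a coordinate is the idea behind Pabbaraju's density bound. Lemma 6 applies it to many coordinates at once. The bound (9) resembles the polynomial method for bootstrap percolation (Hambardzumyan et al., 2020), and the maximization (7) is in the spirit of density-restoring arguments (Göös et al., 2017). Lemma 7 builds on one-inclusion prediction and validation (Haussler et al., 1994), greedy list orientations (Charikar & Pabbaraju, 2023), and the martingales of Aden-Ali et al. (2023).

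**Limitations.** The results concern realizable learning on countable spaces. The learners come from a minimax theorem and have no running-time guarantee. The bounds (4) and (5) differ by a factor of order $\ell_j^2$, and (2) and (3) by a factor of order $q^3$. The additive term must grow like $\log r$, but we do not know whether its extra factor $\log n$ is needed. The identity (1) has none of these losses.

## 8 Conclusion

Relations among tasks can lower the list number exponentially, but an optimal list can always be taken to be Cartesian. For binary tasks, the whole saving comes from tasks that the learner identifies and learns. At finite sample sizes, the set of shattered profiles does for the vector of errors what the VC and DS dimensions do for a single error.

## Reproducibility statement

The paper contains no experiments. Theorem 3 is proved in Section 4 and Appendix A. Theorem 1 and Corollary 2 are proved in Section 5. Beyond textbook facts, the proofs use the Rado–Horn theorem, Hoeffding's comparison theorem, and Fan's minimax theorem, each stated where it is applied.

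## A From finite priors to all instances

Fan's minimax theorem (Fan, 1953) has the following consequence. Let $\phi$ be a real function on the product of a compact Hausdorff convex set and a convex set. If $\phi$ is affine in each variable and upper semicontinuous in the first, then $\max\inf\phi=\inf\max\phi$.

The subsets of $\mathcal Y_j$ of size at most $\ell_j$ form a closed subset of $\{0,1\}^{\mathcal Y_j}$. An output of the learner consists of one such subset for each task and input, together with an element of the finite set $\mathcal S$. The outputs therefore form a compact metrizable space. For a fixed instance, $\operatorname{err}_j$ is a uniformly convergent sum of continuous functions of the output. Hence the outputs satisfying (4) form a closed set.

A randomized learner assigns a probability measure on the outputs to each of countably many samples. These assignments form a compact convex set in the product of the weak topologies. The probability of (4) is affine in the learner. It is also upper semicontinuous, since it is a uniformly convergent weighted sum of measures of a closed set.

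Apply Fan's theorem to this probability, with finitely supported priors as the second variable. If every such prior admits a learner with success probability at least $1-\delta$, then a single learner achieves this on every instance.

## B The logarithmic cost of naming a task

Let $\mathcal G$ consist of all tuples of binary functions on $\{0,1,2,\ldots\}$ in which at least one function is identically zero, and take all $\ell_j=1$. Every shattered profile has a zero entry, since no target has a positive label in every task.

Let $r$ be large, let $n\ge\ln r$, and put $p=(\ln r)/(4n)$. Each marginal puts mass $1-p$ on the point $0$, which is labeled zero, and spreads mass $p$ evenly over $N$ other points. A uniformly random task $J$ is identically zero. All other tasks label the $N$ points by independent fair bits.

Let $m_j$ be the number of distinct nonzero inputs seen in task $j$. The posterior probability $w_j$ that $J=j$ is proportional to $2^{m_j}$ if all observed labels of task $j$ vanish, and is zero otherwise. Each task has $m_j=0$ independently with probability $(1-p)^n\ge r^{-1/2}$. The normalizing sum is therefore at least $\sqrt r/2$ with probability $1-o(1)$. Also, $\mathbb E\,2^{m_J}\le(1+p)^n\le r^{1/4}$. It follows that $\mathbb Ew_J=o(1)$ as $r\to\infty$, uniformly in $n$ and $N$. Any rule names $J$ with probability at most

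$$\mathbb E\max_jw_j\le\Big(\mathbb E\sum_jw_j^2\Big)^{1/2}=(\mathbb Ew_J)^{1/2}=o(1).$$

Apply this to the first zero entry of the learner's profile. As $N\to\infty$, every task other than $J$ has error at least $p/4$ with probability tending to one, because its unseen labels are independent fair bits. Thus, for large $r$ and $N$, there is an instance on which the learner, with probability at least $1/2$, reports $d_j=0$ for a task with error at least $(\ln r)/(16n)$.
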